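# The optimal approximation factor for distributional reinforcement learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellemare, Le Roux, Castro and Moitra (2019) proved that Cramér-based policy evaluation with linear features converges, with squared error at most $1/(1-\gamma)$ times that of the best approximation. We determine exactly how far this factor can be lowered. Suppose that the features span the constants, that $\sigma$ bounds the maximal correlation between one step of the process and the next state, and that updates may look $n$ steps ahead. We construct a contractive update whose factor, apart from a grid error that can be made arbitrarily small, is

$$\alpha_n=1+\frac{1-\gamma\sigma^2}{1-\gamma}\cdot\frac{(\gamma\sigma^2)^n}{1-(\gamma\sigma^2)^n}.$$

For every $\gamma$, $\sigma$ and $n$, no method based on $n$-step windows of features and rewards has a smaller factor. The earlier bound is the case $n=\sigma=1$. For fixed $\sigma<1$, a look-ahead logarithmic in the horizon brings the factor close to one. Ordinary multi-step distributional updates need a polynomial look-ahead, even on chains that mix in two steps.

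## 1 Introduction

A distributional agent learns the law of the random return by fitting its predictions to targets built from later predictions (Bellemare et al., 2017). When the model cannot represent the true law, each fit introduces an error, and bootstrapping passes that error on. The *approximation factor* measures the cost of this process. It is the ratio between the squared error at convergence and the smallest squared error available in the model.

Building on the tabular analysis of Rowland et al. (2018), Bellemare et al. (2019) bounded this factor by the horizon $H=1/(1-\gamma)$ for linear models in the Cramér distance. The same factor appears in the treatment of Bellemare et al. (2023) and in the finite-sample analysis of Peng et al. (2025). Jin et al. (2025) gave an instance-dependent refinement for the same fixed point, in the manner of Yu and Bertsekas (2010) and Mou et al. (2023). Multi-step distributional operators have been analysed through their contraction moduli (Tang et al., 2022, 2024). For $n$-step targets that argument gives $1/(1-\gamma^n)$, which stays large until $n$ is comparable to $H$.

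For expected values, the horizon disappears from the factor when successive states are weakly correlated and the features span the constants. Does the same happen for distributions? We show that it does not for the standard algorithms. The one-step factor remains of order $H$, and $n$-step targets need $n$ of order $H$ to make it bounded. Any convex combination of targets of length at most $n$ needs $n$ of order at least $\sqrt H$.

We then give an update for which $n$ of order $\log H$ suffices. It feeds the part of each target that the features miss into the next backup, and averages the resulting fits with increasing geometric weights. Our main theorem proves its convergence and bounds its error. A lower bound with the same constant shows that no other use of the same information does better.

## 2 Background

A fixed policy induces a Markov reward process $X_0,R_0,X_1,R_1,\dots$ on a finite set $\mathcal X$, with bounded rewards, transition matrix $P$ and discount $\gamma\in(0,1)$. We draw $X_0$ from a stationary distribution $\xi$ and discard the states outside its support. Let $F^\pi(x)$ be the cumulative distribution function of $\sum_t\gamma^tR_t$ given $X_0=x$, and let $V^\pi(x)$ be the corresponding mean.

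### 2.1 The Cramér Geometry

A *value distribution* assigns to each state a function $F(x)$ with $F(x)-\mathbf 1_{[0,\infty)}\in L^2(\mathbb R)$. Monotonicity is not required, so negative mass is allowed. Differences of value distributions lie in the Hilbert space $\mathcal H=L^2(\mathbb R)^{\mathcal X}$, with norm

$$\|f\|^2=\sum_x\xi(x)\|f(x)\|_2^2 .$$

Thus $\|F-G\|^2$ is the $\xi$-weighted squared Cramér distance. The distributional Bellman operator is

$$TF(x)=\mathbb E[S_{R_0}F(X_1)\mid X_0=x],\qquad S_rg(z)=g\big((z-r)/\gamma\big).$$

We have $TF^\pi=F^\pi$ and $\|S_rg\|_2^2=\gamma\|g\|_2^2$. All our operators are affine, and we use the same symbol for an operator and for its linear part on $\mathcal H$.

### 2.2 Linear Approximation

Fix atoms $z_1<\dots<z_k$ such that $r+\gamma[z_1,z_k]\subseteq[z_1,z_k]$ for every possible reward $r$. The categorical projection $\Pi_C$ averages $F(x)$ over each cell $[z_i,z_{i+1})$. It sets $F(x)$ to $0$ below $z_1$ and to $1$ from $z_k$ on. Its linear part is an orthogonal projection. We write $T_C=\Pi_CT$.

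Let $\phi(x)\in\mathbb R^m$ be linearly independent features, and let $F_\circ$ be a fixed distribution function on the atoms. The model $\mathcal M$ consists of the value distributions

$$F_\Theta(x)=F_\circ+\sum_{i<k}(\Theta^\top\phi(x))_i\,\mathbf 1_{[z_i,z_{i+1})},\qquad \Theta\in\mathbb R^{m\times(k-1)}.$$

On $\mathcal H$, let $\Pi_\Phi$ be the $\xi$-weighted regression on the features, performed separately for each $z$, and let $Q=I-\Pi_\Phi$. For a value distribution, put $\Pi_\Phi F=F_\circ+\Pi_\Phi(F-F_\circ)$.

The two projections commute, and the best approximation to $F^\pi$ in $\mathcal M$ is $F^*=\Pi_\Phi\Pi_CF^\pi$. Its error splits into a grid part and a feature part:

$$\|F^*-F^\pi\|^2=\varepsilon_C^2+\varepsilon_\Phi^2,\qquad \varepsilon_C=\|\Pi_CF^\pi-F^\pi\|,\qquad \varepsilon_\Phi=\|F^*-\Pi_CF^\pi\| .$$

If all cells have width at most $h$, then $\varepsilon_C^2\le h/4$. Indeed, a monotone function that rises by $\Delta$ on a cell has variance at most $\Delta^2/4$ there, and the rises sum to at most one. We also allow the *gridless* case, where $\Pi_C=I$, $\varepsilon_C=0$ and $\mathcal M$ is the range of $\Pi_\Phi$.

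In this notation, Theorem 1 of Bellemare et al. (2019) says that iterating $\Pi_\Phi T_C$ converges to a point $\tilde F$ with

$$\|\tilde F-F^\pi\|^2\le\frac{\varepsilon_C^2+\varepsilon_\Phi^2}{1-\gamma}.\tag{1}$$

They control the total mass with a penalty, whose contribution vanishes when the features span the constants. For general features we fix the mass at one, as do Bellemare et al. (2023) and Peng et al. (2025).

### 2.3 Dependence Between Steps

The maximal correlation $\rho\in[0,1]$ is the smallest number such that

$$\operatorname{Var}\big(\mathbb E[v(X_1)\mid X_0,R_0]\big)\le\rho^2\operatorname{Var}\big(v(X_1)\big)\qquad\text{for all }v:\mathcal X\to\mathbb R .$$

In the setting of Bellemare et al. (2019), $R_0$ and $X_1$ are independent given $X_0$, and $\rho$ is the second singular value of $P$ on $L^2(\xi)$. It is then below one for any irreducible chain that is reversible and aperiodic, or that has $P(x,x)>0$ for all $x$.

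We call $\sigma\in(0,1]$ **admissible** if either $\sigma=1$, or $\sigma\ge\rho$ and the features span the constant function. The choice $\sigma=1$ requires no assumption, and the condition on the features can be met by adding a bias term.

## 3 Generalizing the Projected Bellman Operator

A small example shows what projection loses. Take two states $\pm1$, let the reward equal the state, and let the state persist with probability $(1+\sigma)/2$. With only the constant feature, the gridless one-step fixed point is the law of a discounted sum of *independent* signs. Its mean is correct, but the variance of the best approximation is $(1+\gamma\sigma)/(1-\gamma\sigma)$ times larger. Every projection has cut the dependence between earlier and later rewards.

We restore this dependence in three steps:

1. We keep the regression residual of each backup and add it to the input of the next one.
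2. We average the first $n$ regressions, with weights chosen so that the residuals cancel in the error analysis.
3. We express the result through sampled features and rewards, so that no residual has to be stored.

Fix an admissible $\sigma$ and an integer $n\ge1$. Define

$$\tau=\gamma\sigma^2,\qquad \kappa=\Big(\sum_{j=1}^n\tau^{-j}\Big)^{-1}=\frac{(1-\tau)\tau^n}{1-\tau^n},\qquad p_j=\kappa\tau^{-j},\qquad \alpha_n=1+\frac{\kappa}{1-\gamma}.$$

The weights $p_1,\dots,p_n$ sum to one. For $F\in\mathcal M$, set

$$Y_1=T_CF,\qquad G_j=\Pi_\Phi Y_j,\qquad Y_{j+1}=T_C(F+Y_j-G_j),\qquad \mathcal K_nF=\sum_{j=1}^np_jG_j.\tag{2}$$

In particular, $\mathcal K_1=\Pi_\Phi T_C$ is the operator in (1).

The term $G_n$ is a truncated Mori–Zwanzig memory expansion (Zwanzig, 1960; Mori, 1965). Such expansions underlie the transfer tensor method of Cerrillo and Cao (2014), and Lorpaiboon et al. (2024) used them to correct Galerkin estimates of Markov chain statistics. The idea of correcting a projection by memory comes from that literature. Our weights were suggested by the multipliers used to approximate bounded analytic functions (Babenko, 1958). What we add is that this combination, applied to distributional backups, is contractive for every $n$ and has exactly the optimal factor.

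For the third step, let $B_t=(\Pi_CS_{R_0})\cdots(\Pi_CS_{R_{t-1}})$ be the composition of $t$ sampled categorical backups, and put

$$\hat Y_j=B_jF(X_j)+\sum_{t=1}^{j-1}\big[B_tF(X_t)-B_tG_{j-t}(X_t)\big].\tag{3}$$

Unrolling (2) gives $Y_j=T_C^jF+\sum_{t=1}^{j-1}T_C^t(F-G_{j-t})$. By the Markov property, $\mathbb E[\hat Y_j\mid X_0]=Y_j(X_0)$. Hence $G_1,\dots,G_n$ can be found in turn by regressing $\hat Y_j$ on $\phi(X_0)$. These regressions use only the **window**

$$W_n=\big(\phi(X_0),R_0,\phi(X_1),\dots,R_{n-1},\phi(X_n)\big),$$

and forming all $n$ targets takes $O(n^2)$ categorical backups.

## 4 Analysis

We first bound the error of $\mathcal K_n$ and show that the bound is optimal. We then turn to ordinary multi-step updates, expected values and sampling. All proofs are in the appendix.

### 4.1 Convergence to a fixed point

The Bellman operator contracts the component orthogonal to the features at a better rate than the usual $\sqrt\gamma$.

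**Lemma 1 (Two contraction rates).** *For every $f\in\mathcal H$,*

$$\|Tf\|^2\le\gamma\|\Pi_\Phi f\|^2+\tau\|Qf\|^2 .$$

Since $\tau p_j=p_{j-1}$, this inequality telescopes along the recursion (2), which leads to our main result.

**Theorem 1 (Convergence and error bound).** *For every admissible $\sigma$ and every $n\ge1$, the operator $\mathcal K_n$ is a $\sqrt\gamma$-contraction on $\mathcal M$. Its iterates converge to a unique fixed point $\tilde F$, and*

$$\|\tilde F-F^\pi\|^2\le\alpha_n\,\varepsilon_\Phi^2+\frac{\varepsilon_C^2}{1-\gamma}.\tag{4}$$

Because $\kappa\le\tau^n\le\gamma$, we have $\alpha_n\le1/(1-\gamma)$, with equality only when $n=\sigma=1$. For $n=1$, the theorem improves the factor of the original algorithm to $1+\gamma\sigma^2/(1-\gamma)$. In general $\alpha_n\le1+H(\gamma\sigma^2)^n$, and $\alpha_n\le1+\delta$ holds exactly when

$$n\ \ge\ \frac{\log\big(1+(1-\tau)H/\delta\big)}{\log(1/\tau)}.\tag{5}$$

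The grid term in (4) is the one already present in the tabular bound. It can be removed without enlarging the final model.

**Corollary 1 (Removing the grid term).** *Compute the fixed point on a refinement of the grid with cells of width at most $h$, and apply $\Pi_C$ once. The result $\hat F\in\mathcal M$ satisfies*

$$\|\hat F-F^\pi\|^2\le\alpha_n\min_{F\in\mathcal M}\|F-F^\pi\|^2+\frac{\gamma h}{4(1-\gamma)}.$$

*The last term is absent if the fixed point is computed without a grid.*

### 4.2 Optimality of the factor

Say that a method has *look-ahead $n$* if the distribution of its output is determined by the law of $W_n$ and by the known quantities $\gamma,\sigma,P,\phi$ and the grid. This covers every estimator computed from independent windows, however many. Its output need not belong to $\mathcal M$. Lower bounds in which states are seen only through their features were studied for value functions by Amortila et al. (2023).

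**Theorem 2 (Matching lower bound).** *Let $\gamma\in(0,1)$, $\sigma\in(0,1]$, $n\ge1$ and $0\le\alpha<\alpha_n$. There are two finite Markov reward processes with $\rho\le\sigma$ that share their transition matrix, their features (which span the constants) and the law of $W_n$, and whose value distributions $F^+,F^-$ satisfy*

$$\tfrac14\|F^+-F^-\|^2>\alpha\max_\pm\|F^\pm-\Pi_\Phi F^\pm\|^2.\tag{6}$$

*Consequently, for any constant $C$ and all sufficiently fine grids, every method with look-ahead $n$ has*

$$\mathbb E\|\hat F-F^\pi\|^2>\alpha\,\varepsilon_\Phi^2+C\varepsilon_C^2$$

*on one of the two processes. If $\gamma$ is rational, we can also require $P^2(x,\cdot)=\xi$ for all $x$.*

Thus (5) is both necessary and sufficient for a guaranteed factor of $1+\delta$. The last assertion explains why we use maximal correlation rather than mixing time. With $\sigma=1$, the factor $1/(1-\gamma^n)$ is unavoidable even on chains that are exactly stationary after two steps.

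### 4.3 Ordinary multi-step updates

Let $w$ be a probability distribution on the positive integers, and let $F_w$ be the gridless fixed point of $\Pi_\Phi\sum_jw_jT^j$. This family includes $n$-step updates and TD($\lambda$). Let $\alpha(w)$ be the smallest constant such that $\|F_w-F^\pi\|^2\le\alpha(w)\varepsilon_\Phi^2$ on all problems for which $\sigma$ is admissible.

**Theorem 3 (Limits of multi-step targets).** *Let $\gamma$ be rational, and let $c_t$ be the probability that a random walk from $0$ with step distribution $w$ visits $t$. Then*

$$\alpha(w)\ge1+\sigma^2\sum_{t\ge1}c_t^2\gamma^t,$$

*already on chains with $P^2(x,\cdot)=\xi$. In particular:*

- *for the $n$-step update, $\alpha(w)=1+\dfrac{\sigma^2\gamma^n}{1-\gamma^n}$;*
- *for every $w$ supported on $\{1,\dots,n\}$, $\alpha(w)\ge1+\dfrac{\sigma^2\gamma^n}{n(1-\gamma^n)}$.*

Ordinary targets gain a single factor $\sigma^2$, whereas $\mathcal K_n$ gains one at every step. For fixed $\sigma<1$ and $\gamma\to1$, a factor of two therefore needs $n=\Theta(H)$ with $n$-step targets and $n=\Omega(\sqrt H)$ with any convex combination. With $\mathcal K_n$ it needs $n=\Theta(\log H)$. The table evaluates the formulas at $\gamma=0.999$ and $\sigma=1/2$.

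| Update | Standard contraction bound | Exact worst-case factor |
|---|---|---|
| One-step | 1000 | 250.75 |
| Eight-step | 125.4 | 32.1 |
| $\mathcal K_8$ | – | 1.011 |

An $n$-step update needs more than 3000 steps to match the last row.

### 4.4 Bound on the expected value

For $F\in\mathcal M$, let $V_F(x)=z_k-\int_{z_1}^{z_k}F(x)(z)\,dz$ be the predicted mean.

**Theorem 4 (Error of the mean).** *If the features span the constants, then on any grid the fixed point of $\mathcal K_n$ satisfies*

$$\|V_{\tilde F}-V^\pi\|_\xi^2\le\Big(1+\frac{\gamma\kappa}{1-\gamma^2\sigma^2}\Big)\|V^\pi-\Pi_\Phi V^\pi\|_\xi^2 .$$

For $n=1$ the constant is $1/(1-\gamma^2\sigma^2)$, as expected from the known equivalence with linear TD (Lyle et al., 2019; Peng et al., 2025). For fixed $\sigma<1$, the one-step fixed point thus has a bounded factor for the mean and a worst-case factor of order $H$ for the distribution. Increasing $n$ drives both factors to one.

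### 4.5 Learning from samples

Keep target weights $\Theta$ for $F$ and separate weights $\Theta_j$ for each $G_j$. Identify a step function with the vector of its $k-1$ cell values. Given a window, form the targets (3) from the current weights and update simultaneously:

$$\Theta_j\leftarrow\Theta_j+\eta_t\,\phi(X_0)\big(\hat Y_j-G_j(X_0)\big)^\top,\qquad \Theta\leftarrow\Theta+\beta\eta_t\Big(\sum_jp_j\Theta_j-\Theta\Big).\tag{7}$$

**Theorem 5 (Stochastic convergence).** *Let $\lambda_{\min}$ be the smallest eigenvalue of $\mathbb E[\phi(X_0)\phi(X_0)^\top]$. Suppose that the windows are independent, that the deterministic step sizes $\eta_t>0$ satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, and that*

$$0<\beta<\sigma\lambda_{\min}(1-\sqrt\gamma)\sqrt{(1-\gamma)/n}.$$

*Then $F_\Theta$ converges almost surely to the fixed point of $\mathcal K_n$.*

## 5 Discussion and Conclusion

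Bellemare et al. (2019) suggested that distributional predictions may be more sensitive to misspecification than expected values. Our results confirm this for the distributional error: under weak dependence, the horizon leaves the one-step factor for the mean but stays in the factor for the distribution. This sensitivity can be removed with a logarithmic look-ahead, and $\alpha_n$ gives the exact trade-off.

The results have limits. A gain over $n$-step targets requires a known bound $\sigma<1$ on the maximal correlation, and by Theorem 2 no worst-case gain is possible at $\sigma=1$. The lower bounds use fine grids and methods that see states only through features. We have given neither finite-sample rates nor experiments. It would be useful to know how the variance of the targets (3) compares with that of long returns, and whether the weights can be chosen from data.

## Appendix

### Convergence to a fixed point

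**Proof of Lemma 1.** Let $g=\mathbb E[f(X_1)\mid X_0,R_0]$ and $\bar f=\sum_x\xi(x)f(x)$. Since $Tf(X_0)=\mathbb E[S_{R_0}g\mid X_0]$, Jensen's inequality gives $\|Tf\|^2\le\gamma\,\mathbb E\|g\|_2^2$. Stationarity and $\rho\le\sigma$ give, for each $z$,

$$\mathbb E\,g(z)^2\le\bar f(z)^2+\sigma^2\operatorname{Var}\big(f(X_1)(z)\big).$$

Integrating over $z$,

$$\|Tf\|^2\le\gamma\sigma^2\|f\|^2+\gamma(1-\sigma^2)\|\bar f\|_2^2 .$$

This is the claim if $\sigma=1$. Otherwise the features span the constants, so $\|\bar f\|_2\le\|\Pi_\Phi f\|$. We conclude using $\|f\|^2=\|\Pi_\Phi f\|^2+\|Qf\|^2$. ∎

Both parts of Theorem 1 follow from the next inequality.

**Lemma 2 (Telescoping).** *Let $u,d_0,c\in\mathcal H$ lie in the ranges of $\Pi_\Phi\Pi_C$, $Q\Pi_C$ and $I-\Pi_C$ respectively. For $j\ge1$, define $y_j=T_C(u+d_{j-1}+c)$ and $d_j=Qy_j$. Then*

$$\Big\|\sum_{j=1}^np_j\Pi_\Phi y_j\Big\|^2\le\gamma\|u\|^2+\gamma\|c\|^2+\kappa\|d_0\|^2 .$$

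*Proof.* The vectors $u$ and $d_{j-1}$ lie in the range of $\Pi_C$, while $\Pi_\Phi c$ and $Qc$ lie in its kernel. Since $\Pi_C$ is a nonexpansion, Lemma 1 and $\tau\le\gamma$ give

$$\begin{aligned}\|\Pi_\Phi y_j\|^2+\|d_j\|^2&\le\gamma\|u+\Pi_\Phi c\|^2+\tau\|d_{j-1}+Qc\|^2\\&\le\gamma\|u\|^2+\gamma\|c\|^2+\tau\|d_{j-1}\|^2 .\end{aligned}$$

Multiply by $p_j$ and sum, using $\tau p_j=p_{j-1}$ and $p_0=\kappa$:

$$\sum_{j=1}^np_j\|\Pi_\Phi y_j\|^2\le\gamma\|u\|^2+\gamma\|c\|^2+\kappa\|d_0\|^2-p_n\|d_n\|^2 .$$

Convexity of the squared norm finishes the proof. ∎

**Proof of Theorem 1.** Each $G_j$ lies in $\mathcal M$, so $\mathcal K_n$ maps $\mathcal M$ into itself. For $F,F'\in\mathcal M$, apply Lemma 2 with $u=F-F'$ and $d_0=c=0$. By induction $y_j=Y_j-Y_j'$, so $\|\mathcal K_nF-\mathcal K_nF'\|^2\le\gamma\|F-F'\|^2$. As $\mathcal M$ is complete, Banach's theorem gives convergence to a unique $\tilde F$.

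Now run (2) from $\tilde F$. Write $F_C=\Pi_CF^\pi=T_CF^\pi$, and put

$$u=\tilde F-F^*,\qquad d_0=F^*-F_C,\qquad c=F_C-F^\pi,\qquad y_j=Y_j-F_C .$$

Then $y_1=T_C(u+d_0+c)$ and $\Pi_\Phi y_j=G_j-F^*$. With $d_j=Qy_j=Y_j-F_C-G_j+F^*$, we have

$$\tilde F+Y_j-G_j-F^\pi=u+d_j+c,$$

and so $y_{j+1}=T_C(u+d_j+c)$. The fixed-point equation reads $u=\sum_jp_j\Pi_\Phi y_j$. Lemma 2 therefore yields

$$(1-\gamma)\|\tilde F-F^*\|^2\le\gamma\varepsilon_C^2+\kappa\varepsilon_\Phi^2.\tag{8}$$

The vectors $u,d_0,c$ are orthogonal, so $\|\tilde F-F^\pi\|^2=\|u\|^2+\varepsilon_\Phi^2+\varepsilon_C^2$. This gives (4). ∎

**Proof of Corollary 1.** Use primes for the finer grid, or for the gridless case, and keep the same $F_\circ$. Let $\mathcal E=\|F^*-F^\pi\|$. Since $\mathcal M\subseteq\mathcal M'$, we have $\varepsilon'_\Phi\le\mathcal E$. Also $\Pi_CF^{*\prime}=F^*$, so (8) gives

$$\|\hat F-F^*\|^2\le\|\tilde F'-F^{*\prime}\|^2\le\frac{\gamma(\varepsilon_C')^2+\kappa\mathcal E^2}{1-\gamma}.$$

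Here $(\varepsilon'_C)^2\le h/4$, and $\varepsilon'_C=0$ without a grid. Finally, $\|\hat F-F^\pi\|^2=\|\hat F-F^*\|^2+\mathcal E^2$. ∎

### Optimality of the factor

We start from a process whose value distribution the features represent exactly, and perturb its rewards in two opposite ways.

**Base processes.** Take a finite set $\mathcal A\subset\mathbb R$ with distribution $\nu$, a finite set $\mathcal S$ with distribution $\mu$, and a map $\psi:\mathcal A\times\mathcal S\to\mathcal S$ that sends $\nu\otimes\mu$ to $\mu$. The *base process* is defined as follows.

- The states are the pairs $x=(a,s)$, and the reward at $(a,s)$ is $a$.
- The next symbol $a'$ is drawn independently from $\nu$.
- Independently, with probability $\sigma$ we set $s'=\psi(a,s)$. Otherwise we *reset*, drawing $s'$ from $\mu$.
- The features are the indicators of the values of $a$.

Write $X_t=(A_t,s_t)$, and let $T_0$ be the Bellman operator. The distribution $\xi=\nu\otimes\mu$ is stationary, and $P=\sigma P_0+(1-\sigma)\mathbf 1\xi^\top$ for a kernel $P_0$ that preserves $\xi$. Hence $\rho\le\sigma$. This remains true for any reward distributions that are independent of the next state given the current one.

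The range of $\Pi_\Phi$ consists of the functions of $a$ alone, and $T_0$ preserves this range. The base value distribution is $F^0(a,s)=S_aD$, where $D$ is the distribution function of $Z=\sum_t\gamma^tA_t$. In particular $\Pi_\Phi F^0=F^0$ and $PF^0=D$.

Call a subspace $U\subseteq\mathbb R^{\mathcal X}$ *hidden* if

$$\mathbb E\Big[\prod_{t\in I}v_t(X_t)\,\Big|\,A_0,\dots,A_n\Big]=0$$

for every nonempty $I\subseteq\{0,\dots,n-1\}$ and all $v_t\in U$. Let $\mathcal H_U$ be the space of finite sums $f(x)=\sum_iv_i(x)g_i$ with $v_i\in U$ and $g_i\in L^2(\mathbb R)$.

**Lemma 3 (Perturbing the rewards).** *Fix a base process and a subspace $U$. For every $f$ in a dense subset of $\mathcal H_U$ and all small $\epsilon>0$, there are two processes that differ from the base process only in their reward distributions and have the following properties. Their rewards take finitely many values and are independent of the next state given the current one. With $e=(I-T_0)^{-1}f$, their Bellman operators and value distributions satisfy*

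$$\|T^\pm-T_0\|=O(\epsilon),\qquad F^+-F^-=2\epsilon e+O(\epsilon^2),\qquad F^\pm-\Pi_\Phi F^\pm=\pm\epsilon Qe+O(\epsilon^2).$$

*If $U$ is hidden, they also give the same law to $W_n$.*

*Proof.* For a finitely supported signed measure $m$ of total mass zero, let $Jm=\int S_rD\,m(dr)$. This is the convolution of the distribution function of $m$ with the law of $\gamma Z$. The distribution functions of such measures are the compactly supported step functions, which are dense in $L^2$. Since $Z$ is bounded, its characteristic function is analytic and hence nonzero almost everywhere. By Plancherel's theorem, the convolution is a bounded operator with dense range. Thus $J$ has dense range.

It follows that the functions $f(x)=Jm_x$, with $m_x=\sum_iv_i(x)m_i$ and $v_i\in U$, are dense in $\mathcal H_U$. Fix one of them. Let $m^*=\sum_x|m_x|$, with total mass $\Lambda$. For $\epsilon\Lambda\le1$, give the state $x=(a,s)$ the reward distribution

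$$(1-\epsilon\Lambda)\delta_a+\epsilon(m^*\pm m_x).\tag{9}$$

This is a probability measure, and $\|T^\pm-T_0\|\le3\Lambda\epsilon$. Since $PF^0=D$,

$$T^\pm F^0-F^0=\epsilon(f_{\rm sym}\pm f),\qquad f_{\rm sym}(a,s)=\int(S_rD-S_aD)\,m^*(dr).$$

The operators $T^\pm$ and $T_0$ have norm at most $\sqrt\gamma$, so

$$F^\pm-F^0=\epsilon(I-T^\pm)^{-1}(f_{\rm sym}\pm f)=\epsilon(I-T_0)^{-1}f_{\rm sym}\pm\epsilon e+O(\epsilon^2).$$

Both $F^0$ and $(I-T_0)^{-1}f_{\rm sym}$ depend on $a$ alone. The stated expansions follow.

Given the states, the rewards $R_0,\dots,R_{n-1}$ are independent with laws (9). Expand the product of these laws and take its conditional expectation given $A_0,\dots,A_n$. If $U$ is hidden, every term that contains a factor $m_{X_t}$ vanishes. What remains does not depend on the sign. ∎

**Proof of Theorem 2.** We first derive the consequence from (6). The output $\hat F$ has the same law under both processes, and

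$$\tfrac12\|\hat F-F^+\|^2+\tfrac12\|\hat F-F^-\|^2\ge\tfrac14\|F^+-F^-\|^2 .$$

On any grid, $\varepsilon_\Phi\le\|F^\pi-\Pi_\Phi F^\pi\|$ and $\varepsilon_C^2\le h/4$. The strict inequality (6) therefore absorbs $C\varepsilon_C^2$ when $h$ is small.

To prove (6), it suffices to find a base process, a hidden subspace $U$ and $f\in\mathcal H_U$ such that

$$\|e\|^2>\alpha\|Qe\|^2,\qquad e=(I-T_0)^{-1}f.\tag{10}$$

Indeed, (10) is an open condition, so we may take $f$ in the dense set of Lemma 3 and then take $\epsilon$ small. We do this in four steps. The assertion for rational $\gamma$ is proved in the next subsection.

*Step 1: an almost invariant function.* Fix an integer $N\ge1$. Let $\nu$ put mass $\sqrt\gamma$ on $0$ and mass $(1-\sqrt\gamma)/N$ on each of $1,\dots,N$. Define

$$g(z)=\frac{z^{-1/2}\,\mathbf 1_{[\gamma^N,1)}(z)}{\sqrt{N\log(1/\gamma)}},\qquad \bar g=\sum_a\nu(a)S_a^{-1}g,$$

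where $S_a^{-1}g(z)=g(a+\gamma z)$. Then $\|g\|_2=1$.

The function $\sqrt\gamma\,S_0^{-1}g$ is given by the same formula as $g$, on the interval $[\gamma^{N-1},\gamma^{-1})$. Hence $\|\sqrt\gamma\,S_0^{-1}g-g\|_2^2=2/N$. The functions $S_a^{-1}g$ for $a=1,\dots,N$ have disjoint supports and squared norm $1/\gamma$. Therefore

$$\|\bar g-g\|_2\le(\sqrt2+\gamma^{-1/2})/\sqrt N.\tag{11}$$

*Step 2: a hidden register.* Let $\mathcal S=\mathcal A^n$, $\mu=\nu^{\otimes n}$ and $\psi(a,s)=(a,s^1,\dots,s^{n-1})$. Let $U$ consist of the functions of $s$ whose $\nu$-average over the last coordinate $s^n$ is zero for every value of the other coordinates.

To see that $U$ is hidden, condition on the reset times. The symbols $A_t$, and the symbols loaded into the register at time $0$ or at a reset, are then independent with law $\nu$. Let $t_0=\min I\le n-1$. A symbol $A_t$ cannot reach position $n$ before time $t+n$, so the last coordinate of $s_{t_0}$ is one of the loaded symbols. It occurs once in $X_{t_0}$ and in no later state. Averaging over it annihilates $\prod_{t\in I}v_t(X_t)$.

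*Step 3: the perturbation.* For $j=1,\dots,n$, define

$$f_j(a,s)=S_{s^1}^{-1}\cdots S_{s^{j-1}}^{-1}\big(S_{s^j}^{-1}g-\bar g\big).$$

Each $f_j$ depends only on $s^1,\dots,s^j$ and averages to zero over $s^j$. So the $f_j$ are orthogonal, $Qf_j=f_j$, and $f_n\in\mathcal H_U$. Their norms are

$$\|f_j\|^2=\gamma^{-(j-1)}\big(\gamma^{-1}-\|\bar g\|_2^2\big).\tag{12}$$

Since $f_j$ has mean zero, resets contribute nothing to $T_0f_j$. Without a reset, $a$ enters the first position of the register, and the outer map $S_a$ cancels $S_a^{-1}$. Thus

$$T_0f_j=\sigma f_{j-1}\quad(j\ge2),\qquad T_0f_1(a,s)=\sigma(g-S_a\bar g).$$

Regard $g$ and $\bar g$ as elements of $\mathcal H$ that do not depend on the state, so that $T_0\bar g(a,s)=S_a\bar g$. Put

$$f=\sigma^{-n}f_n,\qquad e'=\bar g+\sum_{j=1}^n\sigma^{-j}f_j .$$

Then $(I-T_0)e'=f+\bar g-g$. Hence $e=(I-T_0)^{-1}f$ satisfies $\|e-e'\|\le\|\bar g-g\|_2/(1-\sqrt\gamma)$.

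*Step 4: the ratio.* Let $N\to\infty$. By (11) and (12), $\|e-e'\|\to0$, $\|\bar g\|_2\to1$ and $\|f_j\|^2\to(1-\gamma)\gamma^{-j}$. Therefore

$$\|\Pi_\Phi e\|^2\to1,\qquad \|Qe\|^2\to(1-\gamma)\sum_{j=1}^n\tau^{-j}=\frac{1-\gamma}{\kappa}.$$

So $\|e\|^2/\|Qe\|^2\to\alpha_n$, and (10) holds for large $N$. ∎

### Chains that mix in two steps

Let $\gamma=b/q$ in lowest terms, and fix $\ell\ge1$. Take $\mathcal A=\mathcal S=\{0,\dots,q^\ell-1\}$ with uniform distributions, and

$$\psi(a,s)=\theta s+a \pmod{q^\ell},\qquad \theta\equiv qb^{-1}\pmod{q^\ell}.$$

Given $X_0$, the symbol $A_1$ is uniform and independent of $s_1$. So $s_2$ is uniform whether or not a reset occurs, and $P^2(x,\cdot)=\xi$.

We use complex-valued functions here. All our operators are real, so a strict inequality such as (10) for a complex $f$ implies the same inequality for its real or its imaginary part.

For $N>\ell$ and $0\le t\le N$, put

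$$\omega_t=2\pi b^{N-t}q^{t-1-\ell}=\omega_0\gamma^{-t},\qquad \chi_t(s)=e^{i\omega_ts}.$$

For $t\ge1$, $\chi_t$ is a character of $\mathbb Z/q^\ell\mathbb Z$, and it is trivial exactly when $t>\ell$. Moreover $\chi_t(\theta s)=\chi_{t+1}(s)$ for $1\le t<N$. For $L>0$, define

$$g_t(z)=L^{-1/2}e^{i\omega_tz}\,\mathbf 1_{[0,\gamma^tL]}(z),\qquad f(a,s)=\chi_1(s)g_0 .$$

**Lemma 4 (Orbit of a wave packet).** *Let $c_t\in[0,1]$ for $t\ge0$. By taking $N$ large and then $L$ large, the quantities $\|\sum_tc_tT_0^tf\|^2$ and $\|Q\sum_tc_tT_0^tf\|^2$ can be brought arbitrarily close to*

$$\sum_{t\ge0}c_t^2\,\sigma^{2\min(t,\ell)}\gamma^t\qquad\text{and}\qquad\sum_{t<\ell}c_t^2\,\tau^t,$$

*respectively.*

*Proof.* Fix $N$ and let $L\to\infty$. We have $\|g_t\|_2^2=\gamma^t$. The frequencies are distinct, so $\langle g_t,g_{t'}\rangle\to0$ for $t\ne t'$. Since $S_ag_{t-1}(z)=g_t(z-a)$,

$$\|S_ag_{t-1}-\overline{\chi_t(a)}\,g_t\|_2^2\le2a/L .$$

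For $1\le t<N$,

$$T_0(\chi_tg_{t-1})(a,s)=\big[\sigma\chi_{t+1}(s)\chi_t(a)+(1-\sigma)\mathbf 1_{\{t>\ell\}}\big]S_ag_{t-1}.$$

By induction, $T_0^tf=\sigma^{\min(t,\ell)}\chi_{t+1}g_t+o(1)$ for $t<N$. The leading term is fixed by $Q$ if $t<\ell$ and annihilated by $Q$ otherwise. The terms with $t\ge N$ have total norm at most $\gamma^{N/2}/(1-\sqrt\gamma)$, uniformly in $L$. ∎

**Proof of the last assertion of Theorem 2.** Take $\ell=n$, and let $U$ be spanned by the real and imaginary parts of $\chi_1(s)$. Lemma 4 with $c_t=1$ makes $\|e\|^2/\|Qe\|^2$ arbitrarily close to

$$1+\frac{\tau^n}{(1-\gamma)\sum_{t<n}\tau^t}=\alpha_n .$$

It remains to show that $U$ is hidden. By multilinearity, it suffices to consider products $\prod_{t\in I}\chi_1(s_t)^{\pm1}$. Let $t_0=\min I$, and condition on the $A_t$ and the reset times. Let $r\le t_0$ be the last time at which $s$ was drawn from $\mu$, counting time $0$, and condition also on all other such draws.

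As a function of $s_r$, the product is a constant multiple of

$$\chi_1\big(\pm\theta^{t_0-r}(1+\theta j)s_r\big)$$

for some integer $j$. Now $\chi_1$ is injective, $\theta$ is $q$ times a unit, and $1+\theta j$ is a unit modulo $q^n$. Since $t_0-r<n$, this is a nontrivial character of the uniform variable $s_r$, and its mean is zero. ∎

**Proof of Theorem 3.** Write $T_w=\sum_jw_jT^j$. Since $T_wF^\pi=F^\pi$,

$$F_w-F^\pi=-(I-\Pi_\Phi T_w)^{-1}(F^\pi-\Pi_\Phi F^\pi).$$

Apply this to the $+$ process of Lemma 3, with $U=\mathbb R^{\mathcal X}$. Let $T_{0,w}=\sum_jw_jT_0^j$. The bound $\|(T^+)^j-T_0^j\|\le j\gamma^{(j-1)/2}\|T^+-T_0\|$ shows that $T^+_w\to T_{0,w}$ in norm as $\epsilon\to0$. Dividing the inequality that defines $\alpha(w)$ by $\epsilon^2$ and passing to the limit gives

$$\|(I-\Pi_\Phi T_{0,w})^{-1}Qe\|^2\le\alpha(w)\|Qe\|^2 .$$

This holds for all $f$ by density, and for complex $f$ by adding the real and imaginary parts.

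Use the construction above with $\ell=1$. Then $\psi(a,s)=a$, so $T_0$ maps every element of $\mathcal H$ to a function of $a$. Hence $Qe=f$ and $\Pi_\Phi T_{0,w}=T_{0,w}$. The Neumann series gives

$$(I-T_{0,w})^{-1}f=\sum_{t\ge0}c_tT_0^tf,\qquad c_0=1 .$$

As $\|f\|=1$, Lemma 4 yields $\alpha(w)\ge1+\sigma^2\sum_{t\ge1}c_t^2\gamma^t$.

If $w$ is supported on $\{1,\dots,n\}$, the walk visits every block $\{(i-1)n+1,\dots,in\}$. On each block $\sum c_t\ge1$, so $\sum c_t^2\ge1/n$ by the Cauchy–Schwarz inequality. Summing $\gamma^{in}/n$ over $i\ge1$ gives the stated bound.

For the $n$-step update, $c_t$ is the indicator that $n$ divides $t$, which gives the lower bound. For the matching upper bound, let $u=F_w-\Pi_\Phi F^\pi$ and $d=\Pi_\Phi F^\pi-F^\pi$. Then $u=\Pi_\Phi T^n(u+d)$, and Lemma 1 gives

$$\|u\|^2\le\gamma^{n-1}\big(\gamma\|u\|^2+\tau\|d\|^2\big).$$

Thus $\|u\|^2\le\sigma^2\gamma^n\|d\|^2/(1-\gamma^n)$. Adding $\|d\|^2$ completes the proof. ∎

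### Bound on the expected value

**Proof of Theorem 4.** Use the notation from the proof of Theorem 1. All the differences there are supported in $[z_1,z_k]$, and $T$ preserves this property. For such an $f$, write $\check f(x)=-\int f(x)(z)\,dz$. This map commutes with $\Pi_\Phi$, is unchanged by applying $\Pi_C$ first, and sends $Tf$ to $\gamma P\check f$. Consequently $\check c=0$, $\check d_0=\Pi_\Phi V^\pi-V^\pi$, and

$$\check y_j=\gamma P(\check u+\check d_{j-1}),\qquad \check d_j=Q\check y_j,\qquad \check u=\sum_jp_j\Pi_\Phi\check y_j .$$

Each $\check d_j$ has $\xi$-mean zero, because the features span the constants. Taking means gives $\xi^\top\check u=\gamma\,\xi^\top\check u$, so $\check u$ has mean zero too. On such functions $P$ has norm at most $\sigma$. Therefore

$$\|\Pi_\Phi\check y_j\|_\xi^2+\|\check d_j\|_\xi^2\le\gamma\tau\big(\|\check u\|_\xi^2+\|\check d_{j-1}\|_\xi^2\big).$$

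Multiply by $p_j$ and sum, using $\gamma\tau p_j=\gamma p_{j-1}\le p_{j-1}$. By convexity,

$$(1-\gamma\tau)\|\check u\|_\xi^2\le\gamma\kappa\|\check d_0\|_\xi^2 .$$

The result follows because $V_{\tilde F}-V^\pi=\check u+\check d_0$ is an orthogonal sum. ∎

### Learning from samples

**Proof of Theorem 5.** Stack all the weights into a vector $\vartheta$. Then (7) has the form $\vartheta_{t+1}=\vartheta_t+\eta_t(\mathbf A_t\vartheta_t+\mathbf b_t)$, with bounded i.i.d. coefficients. The weights of $\tilde F$ and of its regressions $G_j$ form an equilibrium $\vartheta^*$ of the mean update. We show that every eigenvalue of $\mathbf A=\mathbb E\mathbf A_t$ has negative real part.

Let $\Gamma v(x)=\phi(x)^\top\mathbb E[\phi(X_0)v(X_0)]$. On the span of the features, $\Gamma$ is self-adjoint with eigenvalues at least $\lambda_{\min}$. Let $u$ and $q_j$ denote perturbations of $F$ and $G_j$. Define $g_0=d_0=0$ and

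$$y_j=T_C(u+g_{j-1}+d_{j-1}),\qquad g_j=\Pi_\Phi y_j-q_j,\qquad d_j=Qy_j .$$

In these coordinates,

$$\mathbf A(u,q_1,\dots,q_n)=\Big(\beta\big(\textstyle\sum_jp_jq_j-u\big),\ \Gamma g_1,\dots,\Gamma g_n\Big).$$

Suppose that $(u,q_1,\dots,q_n)$ is a complex eigenvector with eigenvalue $\zeta$, where $\operatorname{Re}\zeta\ge0$. Then $g_j=\zeta\Gamma^{-1}q_j$. Hence $\operatorname{Re}\langle q_j,g_j\rangle\ge0$ and $\|g_j\|\le|\zeta|\|q_j\|/\lambda_{\min}$. By Lemma 1,

$$\|q_j\|^2+\|g_j\|^2+\|d_j\|^2\le\|y_j\|^2\le\gamma\|u+g_{j-1}\|^2+\tau\|d_{j-1}\|^2.\tag{13}$$

Sum (13) over $j$, using $\gamma\|u+g\|^2\le\frac{\gamma}{1-\gamma}\|u\|^2+\|g\|^2$. This gives $\sum_j\|q_j\|^2\le n\|u\|^2/(1-\gamma)$, and in particular $u\ne0$.

Put $E=(\sum_jp_j\|q_j\|^2)^{1/2}$. Since $(1+\zeta/\beta)u=\sum_jp_jq_j$,

$$|1+\zeta/\beta|\,\|u\|\le E\le\sqrt{n/(1-\gamma)}\,\|u\| .$$

As $\operatorname{Re}\zeta\ge0$, it follows that $0<\|u\|\le E$ and $|\zeta|\le\beta\sqrt{n/(1-\gamma)}$.

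Now sum (13) with weights $p_j$. The $d_j$ terms telescope, leaving $E^2\le\gamma\sum_jp_j\|u+g_{j-1}\|^2$. Minkowski's inequality and $\gamma p_j=p_{j-1}/\sigma^2$ give

$$E\le\sqrt\gamma\,E+\frac{|\zeta|}{\sigma\lambda_{\min}}E .$$

By the condition on $\beta$, the right side is smaller than $E$. This is a contradiction.

There is therefore a positive definite matrix $\mathbf L$ with $\mathbf A^\top\mathbf L+\mathbf L\mathbf A=-I$. Let $\mathcal V_t=(\vartheta_t-\vartheta^*)^\top\mathbf L(\vartheta_t-\vartheta^*)$. Since the coefficients are bounded, there are constants $C_1,C_2>0$ with

$$\mathbb E[\mathcal V_{t+1}\mid\vartheta_0,\dots,\vartheta_t]\le(1+C_1\eta_t^2)\mathcal V_t+C_1\eta_t^2-C_2\eta_t\mathcal V_t .$$

For a nonnegative process satisfying this inequality with $\sum_t\eta_t^2<\infty$, the theorem of Robbins and Siegmund (1971) states that, almost surely, $\mathcal V_t$ converges and $\sum_t\eta_t\mathcal V_t<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. ∎
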